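# Degrees and Edge-Disjoint Paths Determine the Optimal Scaling of Coherence in Minor-Free Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small coherence of many scale-free networks has been attributed to the joint presence of hubs and loops. In this paper, we determine how much of each is needed in networks that exclude a fixed minor, such as planar networks and networks of bounded treewidth. We measure the loops at a vertex by its *loop degree*, the largest number of edge-disjoint paths from it to a single other vertex. We first allow arbitrary upper bounds on the degree sequence and the loop-degree sequence, imposed up to a constant factor, and find the least possible coherence up to a constant factor. We then consider power-law networks with exponent $\gamma>2$, $N$ vertices, and loop degrees at most $t$. Their least coherence is of order $1+(\ln\ln N)/t$, and we obtain the leading constant when $t\to\infty$ with $t=o(\ln\ln N)$. Finally, we give a sharp recurrence test for local limits of minor-free graphs. In particular, the Benjamini–Schramm recurrence theorem holds with bounded loop degree in place of bounded degree.

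## I. Introduction

In a consensus protocol, agents try to agree on a common value by comparing their states with those of their neighbors [2]. Under persistent noise the agreement is only approximate. The remaining variance per agent is called the network coherence [3], and a basic design goal is to keep it bounded as the network grows.

Yi, Zhang, and Patterson [1] proved that two deterministic scale-free networks have bounded coherence, and observed the same behavior numerically in random and real networks. They argued heuristically that it results from hubs together with cycles of many lengths. Two examples support their argument. The Farey network has cycles but no power law, the Koch network has a power law but no cycles other than triangles, and both have logarithmic coherence [4], [5].

This suggests a quantitative question. Given the hubs of a network, how loopy must it be to resist noise, and how far can larger hubs compensate for fewer loops?

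Some restriction on the network is needed, since cubic expanders have bounded coherence with no hubs at all. The models in [1] suggest one. The Farey, Koch, pseudofractal, 4-clique motif, and fixed-dimensional Apollonian networks all have bounded treewidth, so each family excludes a fixed minor.

In this paper, we answer the question for networks that exclude a fixed minor. First, we define a number $\Phi$ by a short recursion on the degrees and loop degrees, and show that it gives the least possible coherence up to constant factors (Theorems III.6 and III.7). Then, we evaluate this minimum. For a power law with exponent $\gamma>2$ and loop degrees at most $t$, where $t\to\infty$ and $t=o(\ln\ln N)$, it is asymptotic to
$$\frac{\ln\ln N}{2t\,\ln\frac{\gamma-1}{\gamma-2}},$$
whichever complete minor $K_h$, $h\ge4$, is excluded (Theorem IV.1). Finally, we extend the recurrence criteria of [8], [9], [7] for limits of minor-free graphs from one distribution, that of the degree, to two (Theorems V.1 and V.2).

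## II. Preliminaries

In this section, we fix notation and state the known results that we use.

### A. Graph and Matrix Notation

Let $G=(V,E)$ be a simple graph with $N$ vertices and $M$ edges. We write $d(v)$ for the degree of $v$, $\partial S$ for the set of edges leaving $S\subseteq V$, and $\kappa(u,v)$ for the largest number of edge-disjoint paths between $u$ and $v$.

**Definition II.1.** The *loop degree* of $v$ is $\ell(v)=\max_{u\ne v}\kappa(u,v)$.

Clearly $\ell(v)\le d(v)$. Loop degrees equal 1 in a tree and 2 in the Koch network, however large the hubs are. We sort the degrees and the loop degrees separately, as $d_1(G)\ge\dots\ge d_N(G)$ and $\ell_1(G)\ge\dots\ge\ell_N(G)$, and put $D_G(k)=\sum_{i\le k}d_i(G)$. The number $\ell_1(G)$ is known as the maximum local edge-connectivity.

The Laplacian $\mathbf L$ has quadratic form $\mathcal E(f)=\sum_{uv\in E}(f(u)-f(v))^2$ and eigenvalues $0=\lambda_0\le\dots\le\lambda_{N-1}$. Throughout, $h\ge4$ is fixed, and *minor-free* means having no $K_h$ minor. The symbol $\asymp$ denotes equality up to constant factors.

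**Lemma II.1** (Gomory and Hu [10]). *There is a tree $T$ on $V$ such that, for each edge $uv$ of $T$, exactly $\kappa(u,v)$ edges of $G$ join the two components of $T-uv$.*

**Lemma II.2** (Kelner, Lee, Price, and Teng [6, Theorem 1.2]). *There is a positive integer $c=c(h)$ such that every minor-free graph with degrees at most $\Delta$ satisfies $\lambda_{p-1}\le c\Delta p/N$ for $1\le p\le N$.*

Minor-free graphs have average degree at most a constant $\rho_h$ [11]. Repeated use of the separator theorem [12] gives the following fact.

**Lemma II.3.** *For each $\eta>0$ there is $r=r(h,\eta)$ such that every minor-free graph has a set of at most $\eta N$ vertices whose deletion leaves components with at most $r$ vertices.*

### B. Electrical Networks

We regard each edge as a unit resistor. Let $\Omega(v,S)$ be the effective resistance between a vertex $v$ and a grounded set $S$.

For a set $A$ of $n\ge1$ vertices, the Kron reduction onto $A$ is the quadratic form $\mathcal E_A(g)=\min\{\mathcal E(f):f|_A=g\}$. Its eigenvalues are denoted by $\lambda_0^A\le\dots\le\lambda_{n-1}^A$, so that $\lambda_i^V=\lambda_i$. We allow disconnected graphs and put $1/0=\infty$.

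By the min–max principle, $\lambda^A_{p-1}\le\tau$ whenever there is a $p$-dimensional space of functions on $V$ on which $\sum_Af^2$ is positive definite and $\mathcal E(f)\le\tau\sum_Af^2$. We also need a standard consequence of interlacing.

**Lemma II.4.** *If $S$ is disjoint from $A$ and each vertex of $A$ is connected to $S$, then*
$$\sum_{|S|\le i<n}\frac1{\lambda_i^A}\le\sum_{v\in A}\Omega(v,S).$$

*Proof.* Add the constraint $f|_S=0$ to the definition of $\mathcal E_A$. The new form is positive definite, and its inverse has diagonal entries $\Omega(v,S)$. An unconstrained minimizer can be chosen linearly in $g$, so the two forms agree on a subspace of codimension at most $|S|$. Hence the eigenvalues $\lambda'_i$ of the new form satisfy $\lambda'_{i-|S|}\le\lambda_i^A$. Summing reciprocals proves the lemma. ∎

### C. First-Order Noisy Consensus Dynamics

The dynamics are $\mathrm dx=-\mathbf Lx\,\mathrm dt+\mathrm dW$, with independent standard Wiener processes at the vertices. For connected $G$ with $N\ge2$, the mean steady-state variance about the current average is
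$$H_{\rm FO}(G)=\frac1{2N}\operatorname{tr}\mathbf L^\dagger=\frac1{2N}\sum_{i=1}^{N-1}\frac1{\lambda_i}.$$
It is shown in [1] that $H_{\rm FO}\ge(N-1)^2/(4MN)$. Moreover, $\sum_v\Omega(v,u)=\operatorname{tr}\mathbf L^\dagger+N\mathbf L^\dagger_{uu}$. Thus, for a minor-free graph and any vertex $u$,
$$\frac1{8\rho_h}\le H_{\rm FO}(G)\le\frac12\max_v\Omega(v,u).\tag{1}$$

### D. Related Work

Bounds on coherence in terms of average degree or average distance appear in [1], [13], [14]. The lower bounds there remain of constant order on sparse graphs, so they cannot detect divergence.

Lemma II.2 gives $H_{\rm FO}\ge c_h(\ln N)/\Delta$ for minor-free graphs; see [15] for recent work on such eigenvalue bounds. The work closest to ours is that of Lee [7], who replaced $k\Delta$ by $D_G(k)$ in the corresponding bound for the normalized Laplacian. For a power law, $\sum_k1/D_G(k)$ is bounded, so that estimate also yields only a constant.

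Benjamini and Schramm [8] proved that local limits of planar graphs of bounded degree are recurrent. Gurel-Gurevich and Nachmias [9] allowed an exponential degree tail. Lee [7] found the sharp condition on the degree tail, in a setting that includes minor-free graphs. Benjamini [16] recently derived the planar results from a spectral criterion, by removing vertices of high degree and counting the edges lost. These criteria control the degrees, and do not distinguish a hub with many independent routes to another vertex from a hub with few.

We borrow several ideas. Gomory–Hu trees were used to decompose graphs with an excluded immersion in [17]. Lemma III.4 uses the classical ground state transform. Our extremal networks combine the trees of parallel paths from [9] with the greedy attachment rule that minimizes the Wiener index of trees with given degrees [18].

## III. Lower and Upper Bounds for First-Order Network Coherence

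In this section, we prove an estimate for a block of consecutive eigenvalues. We then sum it over blocks and show that the resulting bound is attained.

### A. A Spectral Estimate

Fix a set $A$ of $n\ge1$ vertices, and call $|S\cap A|$ the *mass* of $S$. Only $A=V$ is needed for coherence. General sets are used in Section V. We begin with four lemmas.

**Lemma III.1.** *Let $r,t$ be positive integers, and suppose that at most $r$ vertices have loop degree above $t$. Then there are a set $X$ with $|X|\le4r$ and a partition of $V\setminus X$ into cells, each of mass at most $n/r$ and with at most $2t$ boundary edges. At most $4r$ cells, called wide, have more than $t$ boundary edges.*

*Proof.* Root a Gomory–Hu tree $T$. While the remaining tree has mass above $n/r$, mark a lowest vertex whose remaining subtree has mass above $n/r$, and remove that subtree. This makes fewer than $r$ marks. Also mark the root and all vertices of loop degree above $t$.

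Let $X$ be the closure of the marked set under lowest common ancestors. Closure at most doubles the size, so $|X|\le4r$. The cells are the components of $T-X$, and each has mass at most $n/r$.

One tree edge leaves each cell upward. At most one leaves it downward, since otherwise the cell would contain the lowest common ancestor of two vertices of $X$. At most $|X|$ cells have a downward edge.

Each of these tree edges has an end outside $X$, so its cut contains at most $t$ edges of $G$. Every edge of $G$ leaving a cell lies in the cut of a tree edge leaving that cell. ∎

**Lemma III.2.** *Let $S_1,\dots,S_p$ be disjoint sets with masses in $(0,s]$, total mass $W$, and $|\partial S_i|\le t$, where $t>0$. If $k$ is a positive integer with $ks<W$, then*
$$\sum_{i=k}^{p-1}\frac1{\lambda_i^A}\ge\frac{(\sqrt W-\sqrt{ks})^2}{t}.$$

*Proof.* Let $m_i$ be the mass of $S_i$, and let $\mathbf F$ be the matrix of $\mathcal E$ on the functions $\mathbf 1_{S_i}/\sqrt{m_i}$. These functions are orthonormal on $A$, so the eigenvalues $0\le\nu_0\le\dots\le\nu_{p-1}$ of $\mathbf F$ satisfy $\nu_i\ge\lambda_i^A$. Also $\mathbf F_{ii}\le t/m_i$. For $\sigma>0$,
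$$\sum_{i=k}^{p-1}\frac1{\lambda_i^A}\ge\operatorname{tr}(\mathbf F+\sigma\mathbf I)^{-1}-\frac k\sigma\ge\sum_i\frac1{\mathbf F_{ii}+\sigma}-\frac k\sigma\ge\frac W{t+\sigma s}-\frac k\sigma .$$
Take $\sigma=(t/s)\sqrt{ks}/(\sqrt W-\sqrt{ks})$. ∎

In the next two lemmas, $p$ and $\Delta$ are positive integers, and $Q$ is a minor-free multigraph whose degrees, counted with multiplicity, are at most $\Delta$. Its vertices carry weights $m_v\ge0$. We put $m^*=\max m_v$ and $\|f\|_m^2=\sum m_vf(v)^2$.

**Lemma III.3.** *Suppose that $\sum m_v=W>0$ and $m^*\le W/(78cp)$. Then there is a $p$-dimensional space on which $\|\cdot\|_m$ is a norm and*
$$\mathcal E_Q(f)\le\frac{84c\Delta p}{W}\|f\|_m^2.$$

*Proof.* Discard components of weight zero. Subdivide each edge once, obtaining a simple graph $Q_0$ with $N_0$ vertices. The statement is invariant under scaling of the weights, so we may assume that each positive weight is at least $2N_0^2(\Delta+1)$.

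At each $v$ with $m_v>0$, attach a complete binary tree rooted at $v$, with every edge replaced by $\Delta$ paths of length two. Depth $j$ gives $(2^{j+1}-2)(\Delta+1)$ new vertices. We can therefore choose the depth so that the set $Y_v$ of new vertices satisfies $m_v\le|Y_v|\le3m_v$.

The resulting graph $\hat Q$ is minor-free, has degrees at most $3\Delta$, and has at least $W\ge p$ vertices. Lemma II.2 gives a $p$-dimensional space $U$ on which
$$\mathcal E_{\hat Q}(f)\le\tau\|f\|^2,\qquad\tau=3c\Delta p/W,$$
where $\|\cdot\|$ is the Euclidean norm on $\hat Q$.

Ground $v$ and inject a unit current at each vertex of $Y_v$. By symmetry, each bundle of paths at depth $j$ carries current at most $3m_v2^{-j}$ across each of its two layers of $\Delta$ edges. All potentials are therefore at most $6m_v/\Delta$. They are the row sums of the inverse grounded Laplacian, a nonnegative matrix, so they bound its largest eigenvalue. Hence
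$$\sum_{x\in Y_v}(f(x)-f(v))^2\le\frac{6m_v}\Delta\,\mathcal E_v(f),$$
where $\mathcal E_v$ is the energy on the attachment at $v$.

Each $x\in Q_0$ is joined to some vertex $v$ of positive weight by a path of length at most $N_0$. Thus $f(x)^2\le2f(v)^2+2N_0\mathcal E_{\hat Q}(f)$. By our scaling, the vertices of $Q_0$ contribute at most $\|f\|_m^2+(m^*/\Delta)\mathcal E_{\hat Q}(f)$ to $\|f\|^2$. Adding the attachments gives
$$\|f\|^2\le7\|f\|_m^2+\frac{13m^*}\Delta\mathcal E_{\hat Q}(f).$$

Since $13m^*\tau/\Delta\le1/2$, we have $\|f\|^2\le14\|f\|_m^2$ on $U$. Consequently $\|\cdot\|_m$ is a norm on $U$, and $\mathcal E_Q(f)\le2\mathcal E_{\hat Q}(f)\le28\tau\|f\|_m^2$. Restrict $U$ to $Q$. ∎

**Lemma III.4.** *Suppose that $\sum m_v\ge2W>0$ and $m^*\le W/(78cp)$. Let $w_v\ge0$ satisfy $\sum w_v\le2\Delta p$. Then there is a $p$-dimensional space on which $\|\cdot\|_m$ is a norm and*
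$$\mathcal E_Q(f)+\sum_vw_vf(v)^2\le\frac{86c\Delta p}W\|f\|_m^2 .$$

*Proof.* Put $\tau=2\Delta p/W$. Let $u$ minimize $\mathcal E_Q(u)+\sum w_vu_v^2-\tau\|u\|_m^2$ among functions with values in $[0,1]$. The value at the constant function 1 is at most $-\tau W$, so $\|u\|_m^2\ge W$. Wherever $u_v>0$, minimality gives
$$(\mathbf L_Qu)_v+w_vu_v\le\tau m_vu_v.$$
For any function $g$, sum the identity
$$(u_xg_x-u_yg_y)^2=u_xu_y(g_x-g_y)^2+(u_x-u_y)(u_xg_x^2-u_yg_y^2)$$
over the edges. Together with the preceding inequality, this yields
$$\mathcal E_Q(ug)+\sum_vw_vu_v^2g_v^2\le\mathcal E_Q(g)+\tau\|ug\|_m^2.$$
Apply Lemma III.3 with the weights $m_vu_v^2$, whose sum is at least $W$, and multiply the resulting space by $u$. ∎

**Theorem III.5.** *For $0<\varepsilon<1$ there is an integer $B=B(h,\varepsilon)$ with the following property. Let $G$ be minor-free, let $|A|=n$, and let $k,q,t$ be positive integers with $k\le q\le n/B$. Suppose that at most $k$ vertices have loop degree above $t$, and that $D_G(k)\le tq$. Then*
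$$\sum_{i=k}^{Bq-1}\frac1{\lambda_i^A}\ge(1-\varepsilon)\frac nt .\tag{2}$$

*Proof.* Choose an integer $z\ge5$ with $\big(\sqrt{1-4/z}-1/(4\sqrt z)\big)^2\ge1-\varepsilon$, and put
$$\Gamma=(16z)^{8z},\qquad B=78cz\Gamma\lceil e^{172cz}\rceil .$$
Let $\Sigma$ be the sum in (2). We may assume that $\Sigma<n/t$.

*Step 1: at some scale the wide cells have little mass.* Put $r_j=(16z)^jk$, and apply Lemma III.1 with $r=r_j$ for $1\le j\le8z$. Suppose that the wide cells at scale $j$ have total mass at least $n/z$. Apply Lemma III.2 to those of positive mass, with $s=n/r_j$, boundary bound $2t$, and starting index $4r_{j-1}=r_j/(4z)$. It gives
$$\sum_{4r_{j-1}\le i<4r_j}\frac1{\lambda_i^A}\ge\frac n{8zt}.$$
These $8z$ ranges are disjoint and lie in $[k,Bq)$, so this cannot happen for every $j$. Fix a scale $r\in[16zk,\Gamma k]$ at which the wide cells have mass below $n/z$.

*Step 2: the light pieces have little mass.* Split each cell into the components of the subgraph of $G$ that it induces, and call these *pieces*. The boundary of a piece is contained in that of its cell. Call a piece *light* if its mass is at most $n/(Bq)$.

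Suppose that the light pieces have total mass at least $2n/z$. Delete $X$ and contract each piece, keeping parallel edges. This gives a minor-free multigraph $Q$ with degrees at most $\Delta=2t$. Weight each light piece by its mass and every other piece by zero. Let $w_P$ count the edges from the piece $P$ to $X$. Then
$$\sum_Pw_P\le D_G(4r)\le4\Gamma D_G(k)\le4\Gamma tq .$$

A function $f$ on $Q$ lifts to a function on $G$ that is constant on pieces and zero on $X$. The lift has energy $\mathcal E_Q(f)+\sum w_Pf(P)^2$, and its squared norm on $A$ is at least $\|f\|_m^2$. Lemma III.4 with $W=n/z$ therefore gives
$$\lambda_{p-1}^A\le\frac{172czt\,p}n\qquad\text{for }\ \Gamma q\le p\le\frac{Bq}{78cz}.$$
Summing over $p$ yields $\Sigma\ge\frac n{172czt}\ln\frac B{78cz\Gamma}\ge\frac nt$, a contradiction. So the light pieces have mass below $2n/z$.

*Step 3: the remaining pieces give the bound.* We have $|X|\le4\Gamma q\le n/z$. Hence the pieces that are neither light nor contained in a wide cell have total mass at least $(1-4/z)n$. There are fewer than $Bq$ of them. Each has at most $t$ boundary edges and mass at most $n/(16zk)$. Lemma III.2 and the choice of $z$ give (2). ∎

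The two sequences play different roles in (2). The degrees set the length of the block, and the loop degrees set its contribution.

### B. Lower Bound

A *budget* is a pair of nonincreasing sequences of positive integers $d_1,\dots,d_N$ and $\ell_1,\dots,\ell_N$, with $N\ge2$ and $\ell_i\le d_i$. Put $D(k)=\sum_{i\le k}d_i$, and define
$$k_0=1,\qquad k_{j+1}=\left\lceil\frac{2D(k_j)}{\ell_{k_j}}\right\rceil,\qquad\Phi=1+\sum_{j=0}^J\frac1{\ell_{k_j}},\tag{3}$$
where $J$ is the last index with $k_J\le N$. Since $D(k)\ge k\ell_k$, we have $k_{j+1}\ge2k_j$.

**Theorem III.6.** *Fix a budget and a positive integer $\alpha$. Every connected minor-free graph on $N$ vertices with $d_i(G)\le\alpha d_i$ and $\ell_i(G)\le\alpha\ell_i$ for all $i$ satisfies*
$$H_{\rm FO}(G)\ge c_h\,\Phi/\alpha,$$
*where $c_h>0$ depends only on $h$.*

*Proof.* Let $B=B(h,1/2)$ and $s=\lceil\log_2B\rceil$. For $0\le j\le J-s-1$ we have $Bk_{j+1}\le k_{j+s+1}\le N$. Theorem III.5 with $A=V$, $k=k_j$, $q=k_{j+1}$, and $t=\alpha\ell_{k_j}$ gives
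$$\sum_{k_j\le i<k_{j+s+1}}\frac1{\lambda_i}\ge\frac N{2\alpha\ell_{k_j}}.$$
Each index $i$ lies in at most $s+1$ of these ranges. The omitted terms of $\Phi$ sum to at most $s+2$. Hence $\Phi\le4\alpha(s+1)H_{\rm FO}+s+2$, and (1) absorbs the additive constant. ∎

### C. Upper Bound

**Theorem III.7.** *For every budget there is a connected planar graph $G$ on $N$ vertices, with no $K_4$ minor and no cycle longer than four, such that*
$$d_i(G)\le5d_i,\qquad\ell_i(G)\le\max(\ell_i,2),\qquad H_{\rm FO}(G)\le\Phi .$$

*Proof.* A *link of width $t$* from $u$ to $v$ consists of the edge $uv$ and $t-1$ new common neighbors of $u$ and $v$. Its resistance is $\varrho(t)=2/(t+1)$.

Put $\Lambda(i)=\sum_{j\le i}\ell_j$. For $2\le i\le N$, let $\pi(i)$ be the least $p$ with $\Lambda(i)\le3D(p)$. Since $\Lambda(i)\le2D(i-1)$, we have $\pi(i)<i$.

Start from a *core* vertex $v_1$. For $i=2,3,\dots$, add a core vertex $v_i$ adjacent to $v_{\pi(i)}$, and then add, one at a time, the other vertices of a link of width $\ell_i$ from $v_{\pi(i)}$ to $v_i$. Stop when there are $N$ vertices. The links are the blocks of $G$, and only the last can be incomplete. This gives the structural claims.

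The indices $i$ with $\pi(i)=p$ are consecutive. The first has $\ell_i\le d_p$, and the widths of the others sum to at most $3D(p)-3D(p-1)=3d_p$. Including the link to its parent, $v_p$ has degree at most $5d_p$. Every link at $v_p$ has width at most $\ell_p$, so $\ell(v_p)\le\ell_p$. All other vertices have degree two. The bounds on both sequences follow.

For $j\le J$ and $i\le\min(N,k_{j+1})$, (3) gives
$$\Lambda(i)\le\Lambda(k_j)+(k_{j+1}-k_j)\ell_{k_j}\le3D(k_j),$$
so $\pi(i)\le k_j$. Thus the proper ancestors of a core vertex have indices at most $k_J$, with at most one in each interval $(k_{j-1},k_j]$. Their links are complete. Every vertex other than $v_1$ is within distance two of the parent vertex of its link. Adding resistances in series and using (1) with $u=v_1$, we obtain
$$H_{\rm FO}(G)\le1+\frac12\sum_{j=1}^J\varrho(\ell_{k_j}),\tag{4}$$
which is at most $\Phi$. ∎

Thus, for each fixed $\alpha\ge5$, the least coherence among the graphs in Theorem III.6 is of order $\Phi$. No regularity of the budget is required.

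## IV. Network Coherence for Scale-Free and Other Degree Distributions

In this section, we evaluate the minimum, first for power laws and then for general tails.

### A. Coherence for Scale-Free Networks

Fix $\gamma>2$ and $K\ge14$, and put
$$\beta=\frac1{\gamma-1},\qquad\theta=1-\beta,\qquad F_N=\frac{\ln\ln N}{2\ln(1/\theta)}.$$
A power law with exponent $\gamma$ corresponds to $d_i(G)\asymp(N/i)^\beta$. For a positive integer $t$, let $H^*(N,t)$ be the least coherence of a connected minor-free graph on $N$ vertices with $d_i(G)\le K(N/i)^\beta$ for all $i$ and all loop degrees at most $t$.

**Theorem IV.1.** *As $N\to\infty$, uniformly in $t$,*
$$(1-o(1))\frac{F_N}t\le H^*(N,t)\le\frac{t+2}{t^2+2}F_N+O(1).\tag{5}$$
*The upper bound is achieved by planar graphs with $d_i(G)\asymp(N/i)^\beta$ for all $i$. In particular,*
$$H^*(N,t)\asymp1+\frac{\ln\ln N}t,$$
*and $H^*(N,t)\sim F_N/t$ if $t=1$, or if $t\to\infty$ with $t=o(\ln\ln N)$.*

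*Proof.* *Lower bound.* Fix $\varepsilon$ and let $B=B(h,\varepsilon)$. The degree bound gives $D_G(k)\le KN^\beta k^\theta/\theta$. Put
$$n_0=1,\qquad q_j=\lceil KN^\beta n_j^\theta/\theta\rceil,\qquad n_{j+1}=Bq_j.$$
As long as $n_{j+1}\le N$, Theorem III.5 shows that the block $[n_j,n_{j+1})$ contributes at least $(1-\varepsilon)/(2t)$ to $H_{\rm FO}$.

With $C=\ln(2BK/\theta)$, we have $\ln(N/n_{j+1})\ge\theta\ln(N/n_j)-C$. Hence $\ln(N/n_j)\ge\theta^j\ln N-C/\beta$. There are therefore at least $2F_N-O(1)$ disjoint blocks, with an error independent of $t$. Since $\varepsilon$ is arbitrary, the lower bound follows.

*Construction.* Use the construction of Theorem III.7 with
$$d_i=\lceil(N/i)^\beta\rceil,\qquad\ell_i=\min\{t,\lfloor(N/i)^{\beta/2}\rfloor\},$$
but reinforce each link before starting the next. In a link of width $s\ge2$ from $u$ to $v$, call the $s-1$ common neighbors *middle* vertices. For each middle vertex $w$, add $s-2$ common neighbors of $w$ and $v$.

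The reinforced link is planar and has no $K_4$ minor. Its conductance is $1+(s-1)/(1+2/s)$, so its resistance is
$$\varrho(s)=\frac{s+2}{s^2+2}\le\frac2s.$$
This formula also holds for $s=1$, and it decreases in $s$. The proof of (4) applies with this $\varrho$.

Within the link, every vertex except $v$ has degree at most $s$. Hence all loop degrees are at most $t$. The link adds at most $s^2$ vertices and contributes at most $s^2$ to the degree of $v$. Since $\ell_i^2\le d_i$, we still have $d(v_i)\le5d_i$.

*Degrees.* Let $y\ge1$. At most $N(10/y)^{1/\beta}$ core vertices have degree at least $y$. The number of middle vertices of degree at least $y$ is at most
$$\sum_{i\le Ny^{-2/\beta}}(N/i)^{\beta/2}\le2Ny^{1-2/\beta}\le2Ny^{-1/\beta}.$$
The remaining vertices have degree two and contribute at most $N(2/y)^{1/\beta}$. The total is at most $N(14/y)^{1/\beta}$, so $d_i(G)\le14(N/i)^\beta$.

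For the reverse inequality, the number $n$ of core vertices satisfies $D(n)\ge N$, so $n\asymp N$. Hence $3D(p)<n\le\Lambda(n)$ for all $p\le\delta N$, where $\delta=\delta(\gamma)>0$. For such $p$, all links from $v_p$ to its children are complete. The last $i$ with $\Lambda(i)\le3D(p)$ has $\Lambda(i)\ge3D(p)-d_p$. These links therefore have total width at least
$$3D(p)-d_p-\max\{3D(p-1),\ell_1\}\ge d_p.$$
Thus $d_i(G)\ge\delta^\beta(N/i)^\beta$ for all $i$, taking $\delta\le1$.

*Coherence.* Put $x_j=\ln(N/k_j)$ for $j\le J$. These numbers are nonnegative and at least $\ln2$ apart. The terms of (4) with $\ell_{k_j}<t$ are at most $4e^{-\beta x_j/2}$, so they sum to $O(1)$.

By (3), $x_{j+1}\le\theta x_j+\ln t$, and so $x_j\le\theta^j\ln N+(\ln t)/\beta$. If $\ell_{k_j}=t$, then $(\ln t)/\beta\le x_j/2$, which gives $x_j\le2\theta^j\ln N$. For $j\ge2F_N$ this forces $x_j\le2$, which holds for at most three indices. So at most $2F_N+3$ terms have $\ell_{k_j}=t$, and (4) gives the upper bound.

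The final assertions follow from (5) and (1). ∎

Bounded coherence in a minor-free scale-free network with $\gamma>2$ therefore requires two vertices joined by at least a constant times $\ln\ln N$ edge-disjoint paths. With suitable wiring, loop degrees of this order suffice.

### B. Coherence for General Tails

A *profile* is a pair of nondecreasing functions $1\le b\le a$ on $[0,\infty)$ such that $a(x)e^{-\beta x}$ is nonincreasing for some $\beta\in(0,1)$. Its budget is
$$d_i=\lceil a(\ln(N/i))\rceil,\qquad\ell_i=\lceil b(\ln(N/i))\rceil.$$
Thus $a(x)$ and $b(x)$ describe the degree and the loop degree reached by a fraction $e^{-x}$ of the vertices. Put
$$\psi(x)=1+\ln\frac{a(x)}{b(x)},\qquad I(y)=\int_0^y\frac{\mathrm dx}{b(x)\psi(x)} .$$

**Theorem IV.2.** *The budget of a profile satisfies $\Phi\asymp1+I(\ln N)$, with constants depending only on $\beta$.*

*Proof.* The expression $b(1+\ln(a/b))$ increases in each variable when $b\le a$, so $b\psi$ is nondecreasing. Also,
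$$\psi(x+y)\le\psi(x)+\beta y\qquad(y\ge0).\tag{6}$$
For $x=\ln(N/k)$ we have $ka(x)\le D(k)\le2ka(x)/(1-\beta)$. Hence, with $x_j=\ln(N/k_j)$,
$$\max\{\ln2,\ \psi(x_j)-1\}\le x_j-x_{j+1}\le\psi(x_j)+O(1).$$
The left side is at least $\psi(x_j)/3$. Thus $I(x_j)-I(x_{j+1})\ge1/(3b(x_j))$ for $j<J$.

For $j\le J$, put $x'=\max(x_{j+1},0)$. The right inequality and (6) give $x_j-x'=O(\psi(x'))$, so $I(x_j)-I(x')=O(1/b(x'))$. Summing both estimates over $j$ proves the theorem. ∎

Table I lists some resulting scalings.

**Table I.** Least coherence of minor-free networks, for profiles with the given growth as $x\to\infty$. Here $\mu>1$ and $\gamma>2$.

| Degree tail | $a(x)$ | $b(x)$ | Least $H_{\rm FO}$ |
|---|---|---|---|
| bounded | $1$ | $1$ | $\ln N$ |
| exponential | $x$ | $x$ | $\ln\ln N$ |
| stretched exponential | $x^\mu$ | $1$ | $\ln N/\ln\ln N$ |
| stretched exponential | $x^\mu$ | $x$ | $\ln\ln\ln N$ |
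| stretched exponential | $x^\mu$ | $x\ln x$ | $1$ |
| power law | $e^{x/(\gamma-1)}$ | $1$ | $\ln\ln N$ |
| power law | $e^{x/(\gamma-1)}$ | $\ln x$ | $\ln\ln\ln N$ |
| power law | $e^{x/(\gamma-1)}$ | $(\ln x)^2$ | $1$ |

## V. Recurrence of Infinite Networks

A large coherence could be caused by a few poorly connected agents. Since Theorem III.5 holds for every set $A$, it also controls almost every agent in the limit of large networks.

In this section, $(G,o)$ is a local limit of finite minor-free graphs. That is, it is a random connected, locally finite rooted graph whose balls are limits in law of the balls around a uniform vertex of finite, possibly random, minor-free graphs. Loop degrees in $G$ are defined using finite paths. Let
$$\mathcal D(p)=\inf_{y\ge0}\{py+\mathbb E(d(o)-y)_+\}$$
be the contribution of the top fraction $p$ of the distribution to the mean degree. By Fatou's lemma $\mathbb E\,d(o)\le\rho_h$, so $\mathcal D(p)\to0$ as $p\to0$.

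**Theorem V.1.** *Suppose that there are $p_j\in(0,1)$ with $p_{j+1}\le p_j/2$, and positive integers $t_j$, such that*
$$\mathbb P(\ell(o)>t_j)<p_{j+1},\qquad\mathcal D(p_{j+1})\le t_jp_j,\qquad\sum_j\frac1{t_j}=\infty .$$
*Then simple random walk on $G$ is almost surely recurrent.*

*Proof.* By taking disjoint unions, we may assume that the approximating graphs $G_\nu$ are deterministic and that their orders $N$ tend to infinity.

Suppose that the conclusion fails. Then, for some $R<\infty$ and $\delta>0$, the resistance from $o$ to infinity is at most $R$ with probability above $2\delta$. Let $B=B(h,1/2)$. Fix $j_0$ with $3Bp_{j_0}\le\delta$, take any $j_1\ge j_0$, and put $\eta=p_{j_1+1}\le\delta$. All statements below hold for sufficiently large $\nu$.

Choose $\Delta$ so that, with probability above $1-\eta/2$, the root and its neighbors all have degree at most $\Delta$. By Lemma II.3, $G_\nu$ has a set of at most $\eta N/(2\Delta+2)$ vertices whose deletion leaves components with at most $r$ vertices, where $r$ does not depend on $\nu$. Let $Z$ consist of this set and all vertices of degree above $\Delta$. Let $S$ consist of $Z$ and its neighbors, so that $|S|\le\eta N$. Obtain $G'$ from $G_\nu$ by deleting all edges that meet $Z$.

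Let $A$ be the set of vertices outside $S$ whose resistance in $G_\nu$ to their sphere of radius $r$ is at most $R$. Local convergence gives $n=|A|\ge\delta N$. Every path from $v\in A$ to that sphere meets $S$, so $\Omega(v,S)\le R$. The same holds in $G'$, since all deleted edges lie within $S$. By Lemma II.4,
$$\sum_{\eta N\le i<n}\frac1{\lambda_i^A(G')}\le Rn.\tag{7}$$

For $j_0\le j\le j_1$, put $k=\lceil p_{j+1}N\rceil$ and $q=\lceil2p_jN\rceil$. The loop degree of a vertex in $G'$ is at most its loop degree within its $r$-ball in $G_\nu$. The latter converges in law to a variable bounded by $\ell(o)$. Hence at most $k$ vertices of $G'$ have loop degree above $t_j$.

For every $y\ge0$,
$$D_{G'}(k)\le ky+\sum_v\big(\min\{d_{G_\nu}(v),\Delta\}-y\big)_+ .$$
Thus $\limsup D_{G'}(k)/N\le\mathcal D(p_{j+1})$, and so $D_{G'}(k)\le t_jq$. Also $k\le q\le n/B$. By Theorem III.5, the indices in $[p_{j+1}N,3Bp_jN)$ contribute at least $n/(2t_j)$ to (7).

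Since $p_{j+1}\le p_j/2$, each index lies in at most $2+\log_2(3B)$ of these ranges. Therefore
$$\sum_{j=j_0}^{j_1}\frac1{2t_j}\le\big(2+\log_2(3B)\big)R .$$
Letting $j_1\to\infty$ gives a contradiction. ∎

The choice $p_j=2^{-j}$ and $t_j=\lceil\mathcal D(p_{j+1})/p_{j+1}\rceil$ recovers Lee's test [7, Theorem 1.6] for minor-free limits. Using the loop degrees gives more.

**Theorem V.2.** *Let $(G,o)$ be a local limit of finite minor-free graphs.*

1. *If $\ell(o)$ is bounded, then $G$ is almost surely recurrent, with no condition on the degrees.*
2. *Let $(a,b)$ be a profile with $I(\infty)=\infty$. If $\mathbb P(d(o)>a(x))\le e^{-x}$ and $\mathbb P(\ell(o)>b(x))\le e^{-x}$ for all $x\ge0$, then $G$ is almost surely recurrent.*

*Conversely, for every profile with $I(\infty)<\infty$, some almost surely transient limit of planar $K_4$-minor-free graphs satisfies these tail bounds with $10a$ and $2b$ in place of $a$ and $b$.*

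*Proof.* For part 1, take $t_j$ constant and let $p_j$ decrease fast enough.

For part 2, put $x_1=1$ and
$$x_{j+1}=x_j+\frac{\psi(x_j)-\ln(1-\beta)}{1-\beta},\qquad p_j=2e^{-x_j},\qquad t_j=\lceil b(x_{j+1})\rceil .$$
By (6), $x_{j+1}-x_j\ge\psi(x_{j+1})-\ln(1-\beta)\ge1$. The degree tail then gives
$$\mathcal D(p_{j+1})\le\frac{2a(x_{j+1})e^{-x_{j+1}}}{1-\beta}\le t_jp_j.$$
The loop-degree tail gives $\mathbb P(\ell(o)>t_j)<p_{j+1}$. Finally, $I(x_{j+1})-I(x_j)=O(1/b(x_j))$, so $\sum1/t_j=\infty$. Theorem V.1 applies.

For the converse, take the graphs of Theorem III.7 for the budget of the profile. They satisfy $D_G(k)=O(N(k/N)^{1-\beta})$. Their degrees are thus uniformly integrable, which implies that a subsequence converges locally [19]. The tail bounds pass to the limit, since a large degree or loop degree is witnessed within a finite ball.

By Theorem IV.2 and the proof of (4), all resistances to $v_1$ are at most a constant $R$. For fixed $r$, iterating the bound on $D_G$ shows that only $o(N)$ vertices lie within distance $r$ of $v_1$. So in the limit the resistance from $o$ to every sphere is at most $R$, and the limit is transient. ∎

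For example, the exponential degree tail assumed in [9] can be weakened to any stretched exponential tail, provided that the loop degree has an exponential tail. The proviso cannot be dropped, by the examples in [9].

## VI. Result Analysis

For minor-free networks, the preceding results make precise the argument of [1] that neither hubs nor loops suffice alone. An exponential degree tail, as in the Farey network, forces coherence of order at least $\ln\ln N$, whatever the loops. A power law with $\gamma>2$ and loop degree two, as in the Koch network, forces the same. These bounds are smaller than the known order $\ln N$ for those two networks, but they hold for every minor-free wiring with the same budget.

The results also identify the relevant feature of the loops. Cycles of many lengths are not needed, since the networks of Theorem III.7 have only triangles and quadrilaterals. What is needed is many edge-disjoint routes between vertices. We stress that $\Phi$ describes the best wiring. A particular network with the same budget can be much worse.

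Edge-disjoint paths cannot be replaced by vertex-disjoint paths. Start from one edge and repeatedly replace every edge by three paths of length two. The resulting networks are planar and scale-free with $\gamma=1+\ln6/\ln3$. Each step multiplies the resistances between existing vertices by $2/3$, and each new vertex is adjacent to an older one. The resistances, and hence the coherence, are therefore bounded.

However, no two vertices of these networks are joined by more than four internally vertex-disjoint paths. If $v$ is created between $u_1$ and $u_2$, these two vertices separate it from all other vertices that are not younger. Once $u_1v$ has been replaced, $u_2$ and the three vertices created on that edge separate $v$ from $u_1$.

## VII. Conclusion

We have determined, up to constant factors, the least first-order coherence of a minor-free network with given bounds on its degrees and loop degrees. For power laws with $\gamma>2$ and loop degrees at most $t$, the minimum has order $1+(\ln\ln N)/t$. Its leading constant is determined for $t=1$ and for $t\to\infty$ with $t=o(\ln\ln N)$. For fixed $t\ge2$, the two constants in (5) differ by a factor of at most $15/11$, and the exact value remains open. The same spectral estimate gives a recurrence test for local limits in terms of both distributions, which is sharp for every profile.
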